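# Subsampling-Based Combinatorial Pure Exploration: An Optimal Sampling Theorem and Matching Query Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In many combinatorial pure exploration problems, the arms are the edges of a graph and a hypothesis is described by labels on the $n$ vertices. We determine how many random vertices are needed to represent such a problem when the means are arbitrary. Our main result is that $O(1/\epsilon^2)$ random variables determine, to additive error $\epsilon$, the value of every dense constraint satisfaction problem of fixed arity and alphabet, including Max-Cut. This is optimal, and the best previous bound that we know of is $O(1/\epsilon^4)$. For $k$-cliques and $k\times k$ bicliques we prove a localized version, in which the best set in the sample lies inside the true optimum. It gives a two-round identification algorithm with $\tilde O(n/\Delta^2+n^2/(k^2\Delta^4))$ samples, where $\Delta$ is the normalized gap. Lower bounds against interactive algorithms show that this rate is tight up to logarithms when $\Delta^{-2}\log n\lesssim k\lesssim n$, and that estimating Max-Cut takes $\tilde\Theta(1/\epsilon^4)$ queries.

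## 1 Introduction

Cuts, clusterings, cliques and submatrices are measured on pairs of objects, but they are specified by one label per object. This suggests a simple way to search for them: solve the problem on a small random set of objects, then extend the solution to the rest. The strategy is easy to justify when the structure is planted in a uniform background. In general it can overfit, because the sample may contain an excellent solution with no counterpart in the full instance. In this paper we find the sample size at which such overfitting stops.

We work in the combinatorial pure exploration framework of Chen et al. (2014). Cao and Krishnamurthy (2019) introduced a normalized gap $\Delta$ for this problem. For $k\times k$ bicliques on $n$ vertices, their bound is $\tilde O(n^2/(k\Delta^2))$. If all means equal $\pm\Delta$ according to membership in the optimum, the much faster rate $\tilde O((n+n^2/k^2)/\Delta^2)$ is possible (Castro and Tánczos, 2015). Cao and Krishnamurthy asked whether this rate survives outside that homogeneous case.

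An algorithm with such a rate leaves most arms untouched when $\Delta$ is constant. The question therefore leads to an older one: how large must a random induced subproblem be in order to have nearly the same optimum as the original? For dense constraint satisfaction problems (CSPs), the known upper bound on the number of variables is $O(1/\epsilon^4)$ (Alon et al., 2003, up to a logarithm; Rudelson and Vershynin, 2007; Mathieu and Schudy, 2008). The lower bound is $\Omega(1/\epsilon^2)$. We settle both questions.

**Our Contributions.**

1. We prove that $O(1/\epsilon^2)$ random variables suffice for every dense CSP of fixed arity and alphabet (Theorem 2). Its value can therefore be estimated with $O(1/\epsilon^4)$ queries.
2. For cliques and bicliques of any size, we prove a sampling theorem whose error scales with $k^2$ rather than $n^2$. Under a normalized gap, the optimum of the sample is contained in the true optimum (Theorem 4).
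3. We obtain algorithms for exact identification and for approximate optimization (Theorems 5 and 6). For constant $\Delta$, the first attains the homogeneous rate, up to logarithms, for arbitrary means.
4. We show that the fourth power is necessary, even with interaction, both for Max-Cut and for identification (Theorem 7). So the homogeneous rate is not attainable for general $\Delta$.

**Our Techniques.** Earlier arguments reduce the solutions on the sample to about $\exp(1/\epsilon^2)$ candidates and take a union bound, which costs a second factor of $1/\epsilon^2$. We avoid this with a *transfer lemma*. To compare the maxima of a nonconvex function over two convex sets, it is enough to compare *linear* optimization over the two sets in the directions of the function's gradients. For a CSP, linear optimization separates over the variables, and the gradients form a class with Rademacher complexity $O(1/\sqrt q)$ on a sample of size $q$.

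For identification, we apply the same lemma in a neighborhood of the optimum. The error is then proportional to the distance from the optimum, as in the normalized regret inequality of Cao and Krishnamurthy.

For the lower bounds, we make the means themselves random, so that pulling an arm repeatedly does not help. A hypercontractive potential then bounds the $\chi^2$-divergence attained by an interactive algorithm by that of a non-interactive design with a logarithmically stronger signal.

## 2 Preliminaries

There are $K$ arms with unknown means $\mu\in[-1,1]^K$. Each pull returns the mean plus independent, centered, $1$-sub-Gaussian noise. Given a decision set $\mathcal V\subseteq\{0,1\}^K$, we seek $v^\star=\arg\max_{v\in\mathcal V}\langle\mu,v\rangle$, a near-optimal $v$, or the optimal value. With $d$ the Hamming distance, the *normalized gap* is
$$\Delta(\mu)=\min_{v\ne v^\star}\frac{\langle\mu,v^\star-v\rangle}{d(v,v^\star)}.$$
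Throughout, $\delta\in(0,1)$ and $L=\log(2n/\delta)$. The letter $C$ denotes a large universal constant that may change between uses.

**Example 1 (Cut and Clustering).** The arms are the edges of the complete graph on $n$ vertices. In Cut, $\mathcal V$ consists of all cuts. In Clustering, a hypothesis is the set of within-cluster edges of a partition into at most $c$ clusters.

**Example 2 (Clique and Biclique).** In Clique, the $n$ vertices form one *part*, and all pairs are arms. In Biclique, they form two parts of equal size, and the pairs across the parts are arms. A *$k$-set* contains exactly $k\ge2$ vertices from each part. The hypotheses are the sets $v(S)$ of arms inside a $k$-set $S$. Counting edges shows that if $|S\setminus S'|=j$, then
$$kj/2\le d(v(S),v(S'))\le 2kj. \tag{1}$$

**Dense CSPs.** Let $\Omega=[n]\times[c]$ be the set of variable–label pairs. An instance of arity $r\ge 2$ is a function $A:\Omega^r\to[-1,1]$ that vanishes when two arguments involve the same variable. Its value is
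$$\mathrm{OPT}(A)=\max_{x:[n]\to[c]}\ \frac1{n^r}\sum_{i_1,\dots,i_r}A\big((i_1,x(i_1)),\dots,(i_r,x(i_r))\big).$$
Averaging over permutations of the arguments changes no value, so we take $A$ to be symmetric. A *query* reveals the payoffs of one $r$-tuple of variables.

For $Q=(u_1,\dots,u_q)\in[n]^q$, the sampled instance $A_Q$ has $q$ variables, where variable $j$ inherits the payoffs of $u_j$. Example 1 has $r=2$. For Cut, we take $A((i,l),(i',l'))=\mu_{ii'}\mathbf 1\{l\ne l'\}$, so that $\mathrm{OPT}(A)=2\langle\mu,v^\star\rangle/n^2$.

**A deviation bound and a transfer lemma.** We use the normalized regret inequality of Cao and Krishnamurthy (2019, Lemma 1) in the following form. In Example 2, fix $v^\circ\in\mathcal V$, and let $e$ have independent, centered, $1$-sub-Gaussian coordinates. With probability at least $1-\delta$,
$$|\langle e,v-v^\circ\rangle|\le C\sqrt{L/k}\;d(v,v^\circ)\qquad\text{for all }v\in\mathcal V. \tag{2}$$
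This follows from (1) and a union bound, since at most $n^{2j}$ sets differ from a given one in $j$ vertices.

Inequality (2) controls noise on the arms. To control the effect of discarding vertices, we use the following deterministic fact.

**Lemma 1 (Transfer lemma).** *Let $f$ be a polynomial on $\mathbb R^N$, let $Y\subset\mathbb R^N$ be nonempty, compact and convex, and let $\xi\in\mathbb R^N$. Suppose that*
$$\langle\nabla f(\nu),\xi\rangle\le\max_{y\in Y}\langle\nabla f(\nu),y\rangle+\beta\qquad\text{for all }\nu\in\mathrm{conv}(Y\cup\{\xi\}).$$
*Then $f(\xi)\le\max_{y\in Y}f(y)+\beta$.*

No convexity or concavity of $f$ is needed. The proof is in Appendix A.

**Prior results.** Goldreich, Goldwasser and Ron (1998) showed that Max-Cut can be estimated with $\tilde O(\epsilon^{-7})$ queries. Alon et al. (2003) proved that $O(\epsilon^{-4}\log(1/\epsilon))$ variables suffice for dense CSPs. Rudelson and Vershynin (2007) removed the logarithm for arity two, and Mathieu and Schudy (2008) did so in general. In pure exploration, the general guarantees of Chen et al. (2017), Cao and Krishnamurthy (2019) and Katz-Samuels et al. (2020) estimate the gaps of all hypotheses simultaneously. Our algorithms do not, which is the source of their savings.

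**Related work.** The proof of Lemma 1 is a Frank–Wolfe-type hybrid argument, close in spirit to the greedy constructions of Goldreich, Goldwasser and Ron and of Mathieu and Schudy. We start the hybrid at the sample's own optimum and control all of its steps with one empirical process. Rudelson and Vershynin also use symmetrization. They bound the cut norm of a sample of size $O(\epsilon^{-2})$, but only up to a constant factor, which does not give an additive estimate.

Subsampling followed by extension is standard for planted cliques (Rácz and Schiffer, 2019). Our covering argument is Maurey's empirical method (see Zhang, 2002). Barman (2015) applies that method to dense subgraphs, and he also adds the identity to the adjacency matrix, as we do. We round by pipage steps (Ageev and Sviridenko, 2004).

Huleihel, Mazumdar and Pal (2021) give a lower bound of the same shape as Theorem 7(b) for detecting a planted dense subgraph with fixed edge probabilities. We need a vanishing, centered signal and use a different proof. Our potential argument is related in spirit to Fourier growth bounds for decision trees (Tal, 2020).

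## 3 Results

We begin with the sampling theorem for dense problems.

**Theorem 2 (Optimal sampling theorem).** *Let $A$ be any instance of arity $r$ over an alphabet of size $c$. Let $Q$ consist of $q$ independent uniformly random variables from $[n]$. With probability at least $1-\delta$,*
$$|\mathrm{OPT}(A_Q)-\mathrm{OPT}(A)|\le\frac r{\sqrt q}\Big(4\sqrt{rc\log(3c)}+\sqrt{2\log(2/\delta)}\Big).$$

The rate $q^{-1/2}$ cannot be improved. Even if the payoffs ignore the labels and equal $(g(i)+g(i'))/2$ for some $g:[n]\to\{0,1\}$, the task is to estimate the bias of a coin.

**Corollary 3 (Value estimation).** *For fixed $r$, $c$ and $\delta$, $O(\epsilon^{-4})$ non-interactive queries estimate $\mathrm{OPT}(A)$ to within $\epsilon$ with probability $1-\delta$. For Cut and Clustering, $O(\epsilon^{-4})$ noisy pulls estimate $\langle\mu,v^\star\rangle$ to within $\epsilon n^2$.*

**Cliques and bicliques.** When $k\ll n$, an error of $\epsilon n^2$ is too coarse, so we need a version that uses sparsity. Let $A$ now be a symmetric $n\times n$ matrix with entries in $[-1,1]$ and unit diagonal. For a $j$-set $S$, put
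$$\mathrm{val}(S)=\mathbf 1_S^\top A\mathbf 1_S/j^2.$$
The diagonal contributes equally to all $j$-sets. Given a sampling rate $p\in(0,1]$, define
$$\eta=\frac{C_0L^2}{\sqrt{pk}},\qquad m=\lfloor(1-\eta)pk\rfloor, \tag{3}$$
where $C_0$ is a sufficiently large universal constant.

**Theorem 4 (Sparse and localized sampling).** *Let $S^\star$ be a best $k$-set, and suppose $\eta\le1/4$. Let $Q$ contain each vertex independently with probability $p$. With probability at least $1-\delta$, $Q$ contains an $m$-set, and every best $m$-set $\hat S\subseteq Q$ has the following properties.*

*(a) $|\mathrm{val}(\hat S)-\mathrm{val}(S^\star)|\le88\eta$.*

*(b) Suppose that, for a fixed $\gamma>220\eta$, every $k$-set satisfies $\mathrm{val}(S^\star)-\mathrm{val}(S)\ge\gamma|S\setminus S^\star|/k$. Then $\hat S\subseteq S^\star$. Moreover, $S^\star$ consists of the $k$ largest coordinates of $A\mathbf 1_{\hat S}$ in each part.*

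Part (b) leads to a two-round algorithm that pulls each arm at most once. Write $A_{ij}$ for the observation of arm $ij$, divided by $3\sqrt L$ and clipped to $[-1,1]$. Set $A_{ii}=1$, and set $A_{ij}=0$ for pairs that are not arms.

> **Algorithm 1: Seed and extend.** Input: $p$ and $\delta$.
>
> 1. Put each vertex in $Q$ with probability $p$. Pull the arms inside $Q$.
> 2. Find a best $m$-set $\hat S\subseteq Q$, with $m$ as in (3).
> 3. Pull the remaining arms incident to $\hat S$.
> 4. In each part, output the $k$ vertices with the largest entries of $A\mathbf 1_{\hat S}$.

**Theorem 5 (Identification).** *There is a constant $C_1$ such that the following holds for Clique and Biclique. Suppose $\Delta(\mu)\ge\Delta$ and $p=C_1L^5/(k\Delta^2)\le1$. With probability at least $1-3\delta$, Algorithm 1 returns $v^\star$ and uses*
$$O\Big(\frac{nL^5}{\Delta^2}+\frac{n^2L^{10}}{k^2\Delta^4}\Big)$$
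*samples.*

If the prescribed $p$ exceeds one, then by (2) it suffices to pull each arm $\lceil CL/(k\Delta^2)\rceil$ times, which is within the same bound. Step 2 is a single call to an optimization oracle on the sampled graph. Enumeration implements it in time $n^{\tilde O(1/\Delta^2)}$. Theorems 4 and 5 are proved in Appendix B.

### 3.1 Deferred Results

We state two further results here and prove them in Appendices C and D.

#### 3.1.1 Optimization without a gap

Without a gap, the seed need not be close to any particular optimum. It can still be extended, by running the proof of Lemma 1 as an algorithm.

**Theorem 6 (Approximate optimization).** *Consider Clique or Biclique with $\epsilon\in(0,1)$ and $k\ge CL^5/\epsilon^2$. For every $\mu\in[-1,1]^K$, with probability at least $1-6\delta$, Algorithm 2 returns $\hat v$ with $\langle\mu,v^\star-\hat v\rangle\le\epsilon k^2$ and uses $O(nL^5/\epsilon^2+n^2L^{10}/(k^2\epsilon^4))$ samples.*

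#### 3.1.2 Lower bounds for interactive algorithms

**Theorem 7 (Interactive lower bounds).**

*(a) Let $\epsilon\le1/C$ and $n\ge C/\epsilon^2$. Any algorithm that estimates the maximum cut of every $n$-vertex graph to within $\epsilon n^2$, with probability $2/3$, makes $\Omega(\epsilon^{-4}/\log^2(1/\epsilon))$ adjacency queries.*

*(b) Consider Clique or Biclique with $\Delta\le1/C$ and even $k$ satisfying $C\Delta^{-2}\log n\le k\le n/C$. Any algorithm that identifies $v^\star$ with probability $2/3$ whenever $\Delta(\mu)\ge\Delta$ needs a budget of*
$$\Omega\Big(\frac n{\Delta^2}+\frac{n^2}{k^2\Delta^4\log^2k}\Big).$$
*The second term is needed even to find $v$ with $\langle\mu,v^\star-v\rangle\le\Delta k^2/100$.*

## 4 Examples and Comparisons

The table summarizes the bounds at constant confidence. Its last row refers to the range of Theorem 7(b).

| Task | Earlier upper bound | This paper | Lower bound |
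|---|---|---|---|
| CSP value, variables sampled | $O(\epsilon^{-4})$ | $O(\epsilon^{-2})$ | $\Omega(\epsilon^{-2})$ |
| Max-Cut value, queries | $O(\epsilon^{-6})$ | $O(\epsilon^{-4})$ | $\tilde\Omega(\epsilon^{-4})$ |
| Clique and Biclique, samples | $\tilde O\big(\frac{n^2}{k\Delta^2}\big)$ | $\tilde O\big(\frac n{\Delta^2}+\frac{n^2}{k^2\Delta^4}\big)$ | $\tilde\Omega\big(\frac n{\Delta^2}+\frac{n^2}{k^2\Delta^4}\big)$ |

The entry $O(\epsilon^{-6})$ comes from sampling constraints among $O(\epsilon^{-4})$ variables, as in the proof of Corollary 3.

**Comparison with Cao and Krishnamurthy (2019).** In their notation $K\asymp n^2$ and $s=k^2$, so our rate is $\tilde\Theta(\sqrt K/\Delta^2+K/(s\Delta^4))$. It agrees with the homogeneous rate up to logarithms when $1/\Delta$ is polylogarithmic. In general, arbitrary means cost a further factor of $\Delta^{-2}$ in the second term. For $k=\sqrt n$ and constant $\Delta$, we use $\tilde O(n)$ samples, against their $\tilde O(n^{3/2})$.

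**Comparison with Katz-Samuels et al. (2020).** Their Gaussian-width bounds refine the normalized regret inequality and apply to every decision set. They include an additive term of order $K$, so they do not reach the sublinear regime studied here.

**Comparison with clique testing.** Let $k=\rho n$. Theorem 4(a) estimates the number of edges in the densest $\rho n$-vertex subgraph to within $\epsilon n^2$ from $\tilde O(\rho^3/\epsilon^2)$ vertices. Blais and Seth (2023) obtained this sample size for distinguishing graphs that contain a $\rho n$-clique from those that are $\epsilon$-far from containing one. Seth (2025) allowed the first case to be $\epsilon/\mathrm{polylog}(1/\epsilon)$-close. Our bound separates any two distances that differ by $\epsilon$. However, its logarithmic factors depend on $n$, while theirs do not.

## 5 Discussion and Open Problems

A random subproblem with about $1/\epsilon^2$ relevant vertices represents the full instance to accuracy $\epsilon$, with no assumption on the means. Several questions remain.

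- Algorithm 1 needs a budget or a lower bound on $\Delta$. We have not given a stopping rule for the fixed confidence setting.
- Our query bounds for Max-Cut differ by a factor of $\log^2(1/\epsilon)$. We have also not optimized the dependence on $r$ and $c$ in Theorem 2.
- Theorem 4 covers pairwise arms with a cardinality constraint on each part. It would be interesting to treat assignment constraints, such as copies of an arbitrary graph.

## Appendix A: Dense analysis

### A.1 Proof of Lemma 1

Fix an integer $B$ and put $\nu_0=\xi$. For $t=1,\dots,B$, let $y_t$ maximize $\langle\nabla f(\nu_{t-1}),y\rangle$ over $Y$, and set
$$\nu_t=\nu_{t-1}+\frac{y_t-\xi}B=\Big(1-\frac tB\Big)\xi+\frac1B\sum_{s\le t}y_s. \tag{4}$$
Every $\nu_t$ lies in $\mathrm{conv}(Y\cup\{\xi\})$, and $\nu_B\in Y$. By Taylor's theorem, there is an $M$ independent of $B$ such that
$$f(\nu_t)-f(\nu_{t-1})\ge\frac{\langle\nabla f(\nu_{t-1}),y_t-\xi\rangle}B-\frac M{B^2}\ge-\frac\beta B-\frac M{B^2}.$$
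Summing gives $\max_Yf\ge f(\xi)-\beta-M/B$. Now let $B\to\infty$. ∎

### A.2 Proof of Theorem 2

We use the vector contraction inequality of Maurer (2016). If $\psi:\mathbb R^c\to\mathbb R$ is $1$-Lipschitz in the Euclidean norm and $H\subset(\mathbb R^c)^q$ is bounded, then
$$\mathbb E\sup_{h\in H}\sum_j\sigma_j\psi(h_j)\le\sqrt2\;\mathbb E\sup_{h\in H}\sum_{j,l}\sigma_{jl}h_{jl}, \tag{5}$$
where the $\sigma$'s are independent uniform signs.

**Step 1: reduction to linear optimization.** On $\mathbb R^\Omega$, define $f(\nu)=\langle A,\nu^{\otimes r}\rangle$ and
$$Y=\Big\{y\ge0:\ \sum_ly(i,l)=1/n\text{ for all }i\Big\}.$$
Since $A$ vanishes on repeated variables, $f$ is affine in each block $y(i,\cdot)$. Hence $\max_Yf=\mathrm{OPT}(A)$.

Let $x$ be an optimal assignment for $A_Q$, and let $\xi$ be the empirical distribution of the pairs $(u_j,x(j))$. Then $f(\xi)=\mathrm{OPT}(A_Q)$. By symmetry $\nabla f(\nu)=rh_\nu$, where
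$$h_\nu(i,l)=\langle A((i,l),\cdot),\nu^{\otimes(r-1)}\rangle.$$
Put $M_\nu(i)=\max_lh_\nu(i,l)$. Let $\pi$ be the uniform distribution on $[n]$ and $\pi_Q$ the empirical distribution of $Q$. Then
$$\langle h_\nu,\xi\rangle\le\langle M_\nu,\pi_Q\rangle,\qquad\max_{y\in Y}\langle h_\nu,y\rangle=\langle M_\nu,\pi\rangle.$$
Let $N(Q)$ be the set of probability vectors on $\Omega$ with $\nu(i,l)\le\pi(i)+\pi_Q(i)$. It contains $\mathrm{conv}(Y\cup\{\xi\})$, so Lemma 1 gives
$$\mathrm{OPT}(A_Q)-\mathrm{OPT}(A)\le r\sup_{\nu\in N(Q)}\langle M_\nu,\pi_Q-\pi\rangle. \tag{6}$$

**Step 2: symmetrization.** The class $N(Q)$ depends on the sample, so we enlarge it. Let $Q'$ be an independent copy of $Q$. Let $N$ be the set of probability vectors with $\nu(i,l)\le\pi(i)+\pi_Q(i)+\pi_{Q'}(i)$. By Jensen's inequality and $N(Q)\subseteq N$,
$$\mathbb E\sup_{N(Q)}\langle M_\nu,\pi_Q-\pi\rangle\le\mathbb E\sup_N\frac1q\sum_j\big(M_\nu(u_j)-M_\nu(u_j')\big).$$
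Exchanging any $u_j$ with $u_j'$ leaves $N$ unchanged, so we may multiply the summands by independent signs. Splitting the two samples and applying (5) with $\psi=\max$ bounds the right side by
$$2\sqrt2\;\mathbb E\sup_{\nu\in N}\langle R,\nu^{\otimes(r-1)}\rangle,\qquad\text{where }R(z)=\frac1q\sum_{j,l}\sigma_{jl}A((u_j,l),z).$$

**Step 3: the supremum.** Condition on $Q$ and $Q'$. Each $R(z)$ is sub-Gaussian with variance parameter $c/q$. The vector
$$\omega(i,l)=\frac{\pi(i)+\pi_Q(i)+\pi_{Q'}(i)}{3c}$$
is a probability distribution, and every $\nu\in N$ satisfies $\nu\le3c\,\omega$. For $\lambda>0$, Jensen's inequality gives
$$\exp\big(\lambda\langle R,\nu^{\otimes(r-1)}\rangle\big)\le\langle e^{\lambda R},\nu^{\otimes(r-1)}\rangle\le(3c)^{r-1}\langle e^{\lambda R},\omega^{\otimes(r-1)}\rangle.$$
The last expression does not depend on $\nu$. Taking expectations over the signs,
$$\lambda\,\mathbb E\sup_N\langle R,\nu^{\otimes(r-1)}\rangle\le r\log(3c)+\frac{\lambda^2c}{2q}.$$
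Optimizing $\lambda$ bounds the expected supremum by $\sqrt{2rc\log(3c)/q}$. With (6), this yields
$$\mathbb E\,\mathrm{OPT}(A_Q)\le\mathrm{OPT}(A)+4r\sqrt{rc\log(3c)/q}.$$

**Step 4: the other direction and concentration.** Restrict an optimal assignment of $A$ to the sample. Each tuple of distinct sample indices has expected payoff $\mathrm{OPT}(A)$. The other tuples have payoff zero, and they make up a fraction at most $\min\{1,r^2/(2q)\}\le r/\sqrt q$. Thus $\mathbb E\,\mathrm{OPT}(A_Q)\ge\mathrm{OPT}(A)-r/\sqrt q$.

Changing one $u_j$ changes $\mathrm{OPT}(A_Q)$ by at most $2r/q$. By McDiarmid's inequality, $\mathrm{OPT}(A_Q)$ is within $r\sqrt{2\log(2/\delta)/q}$ of its mean with probability at least $1-\delta$. ∎

### A.3 Proof of Corollary 3

Choose $q=O(\epsilon^{-2})$ so that Theorem 2 gives error $\epsilon/2$ with probability $1-\delta/2$. Query $T$ independent uniform tuples from $[q]^r$. For a fixed assignment, the average observed payoff is an unbiased estimate of its value in $A_Q$. It is sub-Gaussian with variance parameter $O(1/T)$, and this remains true if each query is one noisy pull.

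A union bound over the $c^q$ assignments shows that $T=O((q\log c+\log(2/\delta))/\epsilon^2)$ makes all these estimates accurate to $\epsilon/2$ with probability $1-\delta/2$. Output the largest estimate. ∎

## Appendix B: Sparse analysis

Since $\eta\le1/4$ and $\eta pk\ge1$, definition (3) gives $m\ge(1-2\eta)pk$ and $pk/m\le1+4\eta$. The following lemma replaces Steps 2 and 3 above. It is proved in Appendix E.

**Lemma 8.** *Fix $P\subseteq[n]$, a vector $z^\circ\in\mathbb R^P$ with $z^\circ\le0$, and $R>0$. With probability at least $1-\delta/(100n)$, the following holds. Let $\|w\|_1\le R$ and $\lambda\in[-R,R]$, and suppose that $z=z^\circ+(Aw)_P$ has at most $k$ coordinates greater than $\lambda$. Then every $O\subseteq Q\cap P$ with $|O|\le m$ satisfies*
$$\frac1m\sum_{i\in O}(z_i-\lambda)\le\frac1k\sum_{i\in P}(z_i-\lambda)_++11\eta R.$$

### B.1 Proof of Theorem 4

Let $f(y)=y^\top Ay$ and $y^\star=\mathbf 1_{S^\star}/k$. Let $Y$ be the set of $y\in[0,1/k]^n$ with mass one on each part. Its vertices are the vectors $\mathbf 1_S/k$ for $k$-sets $S$.

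The unit diagonal gives $(e_i-e_j)^\top A(e_i-e_j)=2-2A_{ij}\ge0$, so $f$ is convex along $e_i-e_j$. If $y$ is not a vertex, some part has two fractional coordinates $i,j$. We can then move along $\pm(e_i-e_j)$, without decreasing $f$, until one of them reaches $0$ or $1/k$. The same holds after adding a linear function to $f$. Hence:

(∗) *The sum of $f$ and any linear function attains its maximum over $Y$ at a vertex.*

By Bernstein's inequality, the following two events hold together with probability at least $1-\delta/2$:

- In each part, $S^\star\cap Q$ has between $(1-\eta)pk$ and $(1+\eta)pk$ vertices.
- $\|A(\mathbf 1_{S^\star\cap Q}/(pk)-y^\star)\|_\infty\le\eta$.

On these events, $S^\star\cap Q$ contains an $m$-set. For any such set $S'$, the vector $\mathbf 1_{S'}/m$ is within $\ell_1$ distance $5\eta$ of $\mathbf 1_{S^\star\cap Q}/(pk)$ on each part. Therefore
$$\|A(\mathbf 1_{S'}/m-y^\star)\|_\infty\le11\eta\qquad\text{for all }m\text{-sets }S'\subseteq S^\star\cap Q. \tag{7}$$
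Below we apply Lemma 8 to at most $6n$ triples $(P,z^\circ,R)$, none of which depends on $Q$. We assume that all of these events hold.

**Part (a).** By (7) and the identity $f(\xi)-f(y^\star)=\langle\xi+y^\star,A(\xi-y^\star)\rangle$, we have $\mathrm{val}(\hat S)\ge\mathrm{val}(S^\star)-44\eta$.

For the upper bound, let $\xi=\mathbf 1_{\hat S}/m$ and $\nu\in\mathrm{conv}(Y\cup\{\xi\})$. Put $h=\nabla f(\nu)=A(2\nu)$, and note that $\|2\nu\|_1\le4$. In a part $P$, let $\lambda$ be the $k$-th largest coordinate of $h$. This part contributes exactly $\lambda+\frac1k\sum_P(h_i-\lambda)_+$ to $\max_Y\langle h,y\rangle$. Lemma 8, with $z^\circ=0$, $R=4$ and $O=\hat S\cap P$, now gives
$$\langle\nabla f(\nu),\xi\rangle\le\max_{y\in Y}\langle\nabla f(\nu),y\rangle+88\eta. \tag{8}$$
By Lemma 1 and (∗), $\mathrm{val}(\hat S)\le\mathrm{val}(S^\star)+88\eta$.

**Part (b).** Define
$$F(y)=f(y)+\gamma\sum_{i\notin S^\star}y_i.$$
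By the hypothesis and (∗), $y^\star$ maximizes $F$ over $Y$. Put $h^\star=\nabla F(y^\star)$. First-order optimality gives a threshold $t$ for each part such that, within that part,
$$h^\star_i\ge t\ \text{ for }i\in S^\star,\qquad h^\star_i\le t\ \text{ for }i\notin S^\star. \tag{9}$$

Let $S\subseteq Q$ be an $m$-set for which $O=S\setminus S^\star$ is nonempty. Choose $I\subseteq(S^\star\cap Q)\setminus S$ with as many vertices as $O$ in each part. This is possible because $S^\star\cap Q$ has at least $m$ vertices in each part. Define
$$S'=(S\setminus O)\cup I,\qquad u=\frac{\mathbf 1_O-\mathbf 1_I}m,\qquad\rho=\frac{|O|}m.$$
We will show that $S'$ is strictly better than $S$. The main step is
$$F(y^\star+u)\le F(y^\star)+176\eta\rho. \tag{10}$$

For a part $P$, let $\rho_P=|O\cap P|/m\le1$. Let $Y'\subseteq Y$ consist of the vectors that put mass at most $\rho_P$ on $P\setminus S^\star$ for every $P$. Any $\nu\in\mathrm{conv}(Y'\cup\{y^\star+u\})$ satisfies $\|\nu-y^\star\|_1\le2\rho$. Hence
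$$h=\nabla F(\nu)=h^\star+Aw\qquad\text{with }\|w\|_1\le R:=4\rho.$$

Fix a part $P$. Put $z_i=h_i-t$ on $P\setminus S^\star$ and $z_i'=t-h_i$ on $P\cap S^\star$. By (9), both vectors have the form required in Lemma 8, and their coordinates are at most $R$. The contribution of $P$ to $\max_{Y'}\langle h,y-y^\star\rangle$ is
$$G_P=\max\big\{\langle z,a\rangle+\langle z',b\rangle:\ 0\le a,b\le1/k,\ \ \|a\|_1=\|b\|_1\le\rho_P\big\}.$$
By linear programming duality,
$$G_P=\min_{\lambda+\lambda'\ge0}\Big[\rho_P(\lambda+\lambda')+\frac1k\sum_i(z_i-\lambda)_++\frac1k\sum_i(z'_i-\lambda')_+\Big].$$

We check that some minimizer meets the conditions of Lemma 8. Projection onto $[-R,R]$ is odd, monotone and $1$-Lipschitz. Applied to $\lambda$ and $\lambda'$, it therefore preserves $\lambda+\lambda'\ge0$ and does not increase $\lambda+\lambda'$. It does not increase the two sums either, because $z,z'\le R$. So some minimizer lies in $[-R,R]^2$.

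At this minimizer, at most $k$ coordinates of $z$ exceed $\lambda$. Otherwise, since $\rho_P\le1$, a small increase in $\lambda$ would lower the objective. The vector $z'$ has only $k$ coordinates in total.

Apply Lemma 8 to $z$ with the set $O\cap P$, and to $z'$ with the set $I\cap P$. The contribution of $P$ to $\langle h,u\rangle$ is then
$$\frac1m\sum_{O\cap P}z_i+\frac1m\sum_{I\cap P}z_i'\le G_P+22\eta R.$$
There are at most $n$ possible values of $R$, so this uses at most $4n$ triples. Summing over the parts gives
$$\langle h,y^\star+u\rangle\le\max_{Y'}\langle h,y\rangle+176\eta\rho.$$
Since $\max_{Y'}F=F(y^\star)$, Lemma 1 proves (10).

Inequality (10) says that $f(y^\star+u)-f(y^\star)\le(176\eta-\gamma)\rho$. Using (7) and $\|u\|_1=2\rho$,
$$\mathrm{val}(S)-\mathrm{val}(S')=f(y^\star+u)-f(y^\star)+2u^\top A(\mathbf 1_{S'}/m-y^\star)\le(220\eta-\gamma)\rho<0.$$
So every best $m$-set $\hat S$ lies in $S^\star$.

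Finally, let $i\in S^\star$ and $i'\notin S^\star$ belong to the same part. By (9), $(Ay^\star)_i-(Ay^\star)_{i'}\ge\gamma/2$. By (7), replacing $y^\star$ with $\mathbf 1_{\hat S}/m$ changes this difference by at most $22\eta<\gamma/2$. This proves the last claim. ∎

### B.2 Proof of Theorem 5

Draw one observation of every arm in advance, independently of $Q$, and call this vector $\tilde\mu$. With probability at least $1-\delta/4$, all of its entries are at most $1+2\sqrt L\le3\sqrt L$ in absolute value, so no clipping occurs.

Since $k\ge C_1L^5/\Delta^2$, inequality (2) shows that, with probability at least $1-\delta$, $\tilde\mu$ has optimum $v^\star$ and normalized gap at least $\Delta/2$. By (1), the matrix $A$ then satisfies the hypothesis of Theorem 4(b) with $\gamma=\Delta/(6\sqrt L)$.

Our choice of $p$ gives $\eta=C_0\Delta/\sqrt{C_1L}$. For large $C_1$, we have $\eta\le1/4$ and $\gamma>220\eta$. So the output is $v^\star$, except with a further probability $\delta$.

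The algorithm pulls at most $|Q|^2+2nm$ arms, and $|Q|\le2pn$ with probability at least $1-\delta/4$. Substituting $p$ gives the bound. ∎

## Appendix C: Proof of Theorem 6

> **Algorithm 2: Gradual extension.** Set $p=CL^5/(k\epsilon^2)$ and $B=\lceil L/\eta^2\rceil$.
>
> 1. Run Steps 1–3 of Algorithm 1. Put $\xi=\mathbf 1_{\hat S}/m$ and compute $A\xi$.
> 2. For $t=1,\dots,B$:
>    - Let $\hat h_t=(1-\frac{t-1}B)A\xi+\frac1B\sum_{s<t}a_s$.
>    - Let $S_t$ consist of the $k$ largest coordinates of $\hat h_t$ in each part, and put $y_t=\mathbf 1_{S_t}/k$.
>    - Draw one uniform vertex of $S_t$ from each part. Read these columns of $A$, and let $a_t$ be their sum.
> 3. Round $\bar y=\frac1B\sum_ty_t$ to a $k$-set, independently $\lceil2L\rceil$ times.
> 4. Estimate the value of each rounded set from $B$ random entries, and return the best set.

The rounding repeats the step used to prove (∗). It moves to one of the two endpoints of the segment at random, with probabilities that preserve the mean. Convexity along these segments gives $\mathbb E\,\mathrm{val}(S)\ge f(\bar y)$ for the resulting set $S$. Rounding needs no samples.

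Define $\nu_t$ by (4). Given the past, $a_t$ has mean $Ay_t$, and its entries are bounded by $2$. The maximal form of Azuma's inequality and a union bound over coordinates give, with probability at least $1-\delta$,
$$\|\hat h_t-A\nu_{t-1}\|_\infty\le C\eta\qquad\text{for all }t.$$
Thus $y_t$ maximizes $\langle\nabla f(\nu_{t-1}),y\rangle$ over $Y$ up to $C\eta$. On the event of Theorem 4, inequality (8) implies
$$f(\nu_t)-f(\nu_{t-1})\ge-C\eta/B-16/B^2.$$
Summing over $t$ and using Theorem 4(a), we get $f(\bar y)\ge\max_S\mathrm{val}(S)-C\eta$.

The suboptimality of a rounded set is nonnegative and has mean at most $C\eta$. By Markov's inequality it is at most $2C\eta$ with probability at least $1/2$. So some rounded set is this good with probability at least $1-\delta$. By Hoeffding's inequality, Step 4 loses at most a further $C\eta$, again with probability at least $1-\delta$.

As in Appendix B.2, assume that no clipping occurs and that $|Q|\le2pn$. Undoing the scaling by $3\sqrt L$ and applying (2) gives
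$$\langle\mu,v^\star-\hat v\rangle\le C\big(\eta\sqrt L+\sqrt{L/k}\big)k^2.$$
This is at most $\epsilon k^2$ when the constant in $p$ is large enough. The number of pulls is $O(|Q|^2+nm+nB+LB)=O(p^2n^2+npk)$. ∎

## Appendix D: Proof of Theorem 7

We use instances with $\mu\in\{\pm1\}^K$, and we let the algorithm read coordinates of $\mu$ exactly. This can only help it, since it can simulate noisy pulls. The following lemma is proved in Appendix E.

**Lemma 9 (Interaction gains a logarithmic factor in signal).** *Let $x$ be a random vector in $[-1,1]^K$, and let $x'$ be an independent copy. Under $\mathbb P_0$, let $\mu$ be uniform on $\{\pm1\}^K$. Under $\mathbb P_1$, given $x$, let the $\mu_a\in\{\pm1\}$ be independent with means $\theta x_a$. Put $\ell=\lceil\log(100K^2)\rceil$, and suppose $\lambda=6\ell\theta^2\le1$.*

*If $Z$ is the likelihood ratio of the transcript of a deterministic algorithm that interactively reads $T\le K$ distinct coordinates, then*
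$$\mathbb E_0Z^2\le e^{0.01}\max_{|E|=T}\ \mathbb E\prod_{a\in E}(1+\lambda x_ax_a').$$

**Two priors.** We take $x_{ij}=\alpha_i\alpha_j$ in one of two ways.

- *Prior I.* The arms are all pairs, and the $\alpha_i$ are independent uniform signs.
- *Prior II.* The arms are the pairs between two groups $G$ and $G'$ of size $4k'$. Independently in each group, a uniformly random set of $k'$ vertices has $\alpha_i=1$. All other vertices have $\alpha_i=-1/3$.

In both cases $\mathbb Ee^{\langle t,\alpha\rangle}\le e^{\|t\|_2^2}$ for all $t$. For Prior II, the coordinates are centered and negatively associated (Joag-Dev and Proschan, 1983). Hoeffding's lemma therefore gives the bound $e^{\|t\|_2^2/2}$ when all entries of $t$ have the same sign. The Cauchy–Schwarz inequality, applied to the positive and negative parts of $t$, gives the general case. Conditioning on $\alpha'$ shows that the vector $z_i=\alpha_i\alpha_i'$ obeys the same bound.

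Let $z$ and $\bar z$ be independent vectors that obey this bound, and let $g$ be standard Gaussian. For any matrix $M$ with $4s^2\|M\|_F^2<1$,
$$\mathbb Ee^{sz^\top M\bar z}\le\mathbb Ee^{s^2\|M\bar z\|^2}=\mathbb Ee^{\sqrt2sg^\top M\bar z}\le\mathbb Ee^{2s^2\|M^\top g\|^2}\le\big(1-4s^2\|M\|_F^2\big)^{-1/2}. \tag{11}$$

The product in Lemma 9 is at most $\exp(\lambda\sum_{ij\in E}z_iz_j)$. For Prior II, (11) applies directly with $s=\lambda$ and $\|M\|_F^2=T$. For Prior I, the sum equals twice its expected restriction to the edges crossing a uniformly random bipartition. So Jensen's inequality reduces it to (11) with $s=2\lambda$. In both cases,
$$T\le T_0:=\frac1{500\lambda^2}\quad\Longrightarrow\quad\mathbb E_0Z^2\le1.04\quad\Longrightarrow\quad\mathrm{TV}\le0.1, \tag{12}$$
where TV is the total variation distance between the two transcript laws. The bound on TV extends to randomized algorithms by averaging. It is trivial when $\lambda>1$, since then $T_0<1$.

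**Part (a).** Use Prior I with $\theta=40\epsilon$, and place an edge wherever $\mu_{ij}=-1$. Under $\mathbb P_0$, Hoeffding's inequality and a union bound show that the maximum cut is at most $n^2/8+n^{3/2}$ with probability $0.99$. Under $\mathbb P_1$, the cut defined by $\alpha$ has at least $n^2/8+5\epsilon n^2-O(n^{3/2})$ edges with probability $0.99$.

For $n\ge C/\epsilon^2$, these values differ by more than $2\epsilon n^2$. An estimator therefore distinguishes the two laws with advantage greater than $0.1$.

Suppose it makes $T\le\epsilon^{-4}$ queries. Both laws are invariant under relabeling the vertices, so we may assume that it touches only the first $\min\{n,2T\}$ vertices. Then $K\le2T^2$ and $\ell=O(\log(1/\epsilon))$. By (12), $T>T_0=\Omega(\epsilon^{-4}/\log^2(1/\epsilon))$.

**Part (b), second term.** Let $k'=k/2$ for Clique and $k'=k$ for Biclique. Split the vertices into two halves, using the two parts for Biclique. In each half, form as many disjoint groups of size $4k'$ as possible. This gives $D=\Omega(n^2/k^2)$ pairs $(G,G')$ with one group from each half, and their arm sets are disjoint. We have $D\ge10$ because $k\le n/C$.

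Under $\mathbb P_0$, all means are uniform signs. Under $\mathbb P_{G,G'}$, the arms of that pair instead follow Prior II with $\theta=18\Delta$. Let $S^\star$ be the set of vertices with $\alpha_i=1$.

We first check the gap. Given $\alpha$, a $k$-set $S$ has expected weight $\theta XX'$, where $X$ and $X'$ are the sums of $\alpha$ over $S\cap G$ and $S\cap G'$. Suppose $S$ misses $j_1$ vertices of $S^\star$ in $G$ and $j_2$ in $G'$, and let $j=j_1+j_2\le2k'$.

- If $X,X'\ge0$, then $XX'\le(k'-j_1)(k'-j_2)\le k'^2-k'j/2$.
- If both are negative, then $|X|+|X'|\le j/3$, so $XX'\le k'^2/9$.
- In the remaining cases $XX'\le0$.

By (1), every case gives $k'^2-XX'\ge4k'j/9\ge d(v(S),v(S^\star))/9$. So $\mathbb E[\mu\mid\alpha]$ has normalized gap at least $2\Delta$. By (2) and $k\ge C\Delta^{-2}\log n$, with probability $0.99$ the vector $\mu$ has optimum $v(S^\star)$ and normalized gap at least $\Delta$.

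Say that an output *selects* $(G,G')$ if it contains more than $0.9k'$ vertices of each of the two groups. An output has $2k'$ vertices, so it selects at most one pair. On the event above, (1) shows that an output within $\Delta k^2/100$ of optimal misses at most $k/50$ vertices of $S^\star$. Such an output selects the planted pair.

Now suppose that the budget is at most $DT_0/10$. For a given pair, let $\mathcal E$ be the event that the algorithm reads at most $T_0$ of its arms and does not select it. By Markov's inequality and averaging over pairs, some pair has $\mathbb P_0(\mathcal E)\ge0.8$.

The event $\mathcal E$ can be decided by a randomized algorithm that reads at most $T_0$ arms of this pair and simulates all other arms itself. So (12) gives $\mathbb P_{G,G'}(\mathcal E)\ge0.7$. With probability at least $0.69$, the instance has gap at least $\Delta$ and the algorithm fails. Hence it fails with at least this probability on some fixed instance with gap at least $\Delta$. Since $\ell=O(\log k)$, we have $DT_0=\Omega(n^2/(k^2\Delta^4\log^2k))$.

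**Part (b), first term.** This is the usual change of measure. Let $S_0$ be a $k$-set with one vertex removed. There are $N\ge n/4$ vertices $i$ that complete it. Consider Gaussian arms with means $\mu^i=\Delta(2v(S_0\cup\{i\})-\mathbf 1)$, and the reference $\mu^0=\Delta(2v(S_0)-\mathbf 1)$.

Each $\mu^i$ has normalized gap $\Delta$. The vectors $\mu^i-\mu^0$ have disjoint supports, so a budget of $T$ gives $\sum_i\mathrm{KL}(\mathbb P_{\mu^0}\|\mathbb P_{\mu^i})\le2\Delta^2T$. By Pinsker's inequality, the average success probability is at most $1/N+\sqrt{\Delta^2T/N}$. Hence $T=\Omega(n/\Delta^2)$. ∎

## Appendix E: Proofs for the lemmas

### Proof of Lemma 8

By scaling, take $R=1$. The vector $b=(Aw)_P-\lambda\mathbf 1$ is twice a convex combination of $0$, $\pm\mathbf 1$, and the signed columns of $A$ restricted to $P$.

Let $\tau\in(0,2]$. By Hoeffding's inequality, some average of $O(L/\tau^2)$ of these vectors, when doubled, is within $\tau/2$ of $b$ in every coordinate. Subtracting $\tau/2$ gives a fixed set $N_\tau$, with $\log|N_\tau|\le CL^2/\tau^2$, such that every $b$ has some $b'\in N_\tau$ with $b-\tau\le b'\le b$.

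Put $\tau_j=2^{2-j}$, and let $J$ be the first index with $\tau_J\le\eta$. Since $\eta\ge n^{-1/2}$, we have $J\le CL$. Take $b_0=-2\cdot\mathbf 1$, and for $j\ge1$ let $b_j\in N_{\tau_j}$ approximate $b$ as above. Define
$$g=(z^\circ+b)_+=(z-\lambda)_+,\qquad g_j=(z^\circ+b_j)_+.$$
Then $g_0=0$ and $g-\tau_j\le g_j\le g$. Because we approximate from below, every $g_j$ is supported inside the support of $g$, which has size at most $k$.

Thus $g_j-g_{j-1}$ belongs to a fixed set $D_j$ of $k$-sparse vectors with entries bounded by $2\tau_j$, and $\log|D_j|\le CL^2/\tau_j^2$. Apply Bernstein's inequality and a union bound. With probability at least $1-\delta/(100n)$, all $j\le J$ and all $\phi\in D_j$ satisfy
$$\frac1{pk}\sum_{i\in Q\cap P}\phi_i-\frac1k\sum_{i\in P}\phi_i\le C\Big(\frac L{\sqrt{pk}}+\frac{L^2}{\tau_j\,pk}\Big).$$
Summed over $j$, the right side is at most $C(L^2/\sqrt{pk}+L^2/(\eta pk))$. This is at most $\eta$ when $C_0$ is large.

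Write $H=\frac1k\sum_Pg(i)\le2$. We have shown that $\frac1{pk}\sum_{Q\cap P}g_J(i)\le H+\eta$. Finally, $z-\lambda\le g_J+\eta$ and $g_J\ge0$, so
$$\frac1m\sum_{i\in O}(z_i-\lambda)\le\eta+\frac{pk}m(H+\eta)\le\eta+(1+4\eta)(H+\eta)\le H+11\eta.\qquad∎$$

### Proof of Lemma 9

Let $a_t$ be the $t$-th coordinate read, and let $E_t=\{a_1,\dots,a_t\}$. For every monomial $\phi$ in the coordinates of $x$, define
$$Z_\phi(t)=\mathbb E_x\Big[\phi(x)\prod_{a\in E_t}(1+\theta\mu_ax_a)\Big],\qquad W_\phi(t)=\sum_{J\subseteq E_t}\lambda^{|J|}\Big(\mathbb E_x\Big[\phi(x)\prod_{a\in J}x_a\Big]\Big)^2.$$
Then $Z=Z_1(T)$ and $W_1(T)=\mathbb E_{x,x'}\prod_{a\in E_T}(1+\lambda x_ax_a')$. Writing $\phi'=\phi\,x_{a_t}$, we have the parallel recursions
$$Z_\phi(t)=Z_\phi(t-1)+\theta\mu_{a_t}Z_{\phi'}(t-1),\qquad W_\phi(t)=W_\phi(t-1)+\lambda W_{\phi'}(t-1).$$

If $W_\phi=0$, then expanding the product shows that $Z_\phi=0$. So we may define the potential
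$$U_\phi=Z_\phi^{2\ell}/W_\phi^{\ell-1},$$
with the convention $0/0=0$. Initially $U_\phi(0)=(\mathbb E\phi)^2\le1$.

We use two inequalities. The first is Bonami's two-point inequality (see O'Donnell, 2014, Chapter 9): for a uniform sign $\sigma$ and real $a,b$,
$$\mathbb E(a+\sigma b)^{2\ell}\le\big(a^2+(2\ell-1)b^2\big)^\ell.$$
The second follows from Hölder's inequality: for nonnegative $s,s',w,w'$,
$$\frac{(s+s')^\ell}{(w+w')^{\ell-1}}\le\frac{s^\ell}{w^{\ell-1}}+\frac{s'^\ell}{w'^{\ell-1}}.$$

Under $\mathbb P_0$, the past determines $a_t$ and $W_\phi(t)$, while $\mu_{a_t}$ is a fresh uniform sign. The two inequalities give
$$\mathbb E_0[U_\phi(t)\mid\text{past}]\le U_\phi(t-1)+\kappa\,U_{\phi'}(t-1),$$
where
$$\kappa=\lambda\Big(\frac{(2\ell-1)\theta^2}\lambda\Big)^\ell\le3^{-\ell}\le\frac1{100K^2}.$$

The interactive choice of $a_t$ now costs only a factor of $K$, because $U_{\phi'}\le\sum_aU_{\phi x_a}$. Hence $u_t=\sup_\phi\mathbb E_0U_\phi(t)$ satisfies $u_t\le(1+\kappa K)u_{t-1}$. Since $T\le K$, we get $u_T\le e^{0.01}$.

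Let $W\ge1$ be the maximum in the statement of the lemma. Then $\mathbb E_0Z^{2\ell}\le W^{\ell-1}u_T$, and so
$$\mathbb E_0Z^2\le(\mathbb E_0Z^{2\ell})^{1/\ell}\le e^{0.01}W.\qquad∎$$
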